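# Optimal Implicit Regularisation for Distributed Stochastic Subgradient Descent without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed stochastic subgradient descent (Distributed SGD) when $n$ agents, each holding $m$ independent samples, learn with a convex Lipschitz loss and regularise only through the step size and the stopping time. Up to logarithmic factors, Richards and Rebeschini obtained the optimal statistical rate $(nm)^{-1/2}$ for smooth losses, and the rate $(nm)^{-1/3}$ for non-smooth losses of bounded Rademacher complexity. We prove that their non-smooth assumptions already give the rate $(nm)^{-1/2}$, with no logarithmic factor, at every node of the network. We also reduce the dependence on the graph. If $\tau$ is the inverse spectral gap, then $O(nm(\sqrt\tau+\tau/\sqrt m))$ iterations suffice on average over the nodes, and at every node of a transitive network. On cycles and tori with enough data per agent, we determine the worst-case Test Error up to constants. There, the optimal rate takes order $nm$ iterations for linear predictors, $nm\sqrt\tau$ under the Rademacher assumption, and $(nm)^2$ for general convex Lipschitz losses.

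## 1. Introduction

A learning algorithm is judged by its risk on data it has not seen. Gradient methods can control this risk without constraints or penalties, because a small step size and an early stop limit how closely the training set is fitted. Such implicit regularisation is well suited to decentralised learning. Here the data are spread over the nodes of a graph, and each agent can afford little more than a gradient step and an exchange with its neighbours.

Distributed subgradient methods were first analysed as optimisation procedures (Nedić and Ozdaglar, 2009; Duchi et al., 2012). Richards and Rebeschini (2020) analysed the Test Error of Distributed SGD. Write $N=nm$ for the total sample size and $\tau$ for the inverse spectral gap. For smooth losses they obtained the rate $\widetilde O(N^{-1/2})$ after about $N\tau$ iterations. For non-smooth losses, under a bound on the Rademacher complexity, they obtained $\widetilde O(N^{-1/3})$ after about $N^{2/3}\tau$ iterations, and left sharper rates open.

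Later work on generalisation has mostly used algorithmic stability (Sun et al., 2021; Le Bars et al., 2024). Bassily et al. (2020) extended stability to non-smooth losses, and Zeng and Lei (2025) obtained the optimal rate for a decentralised method in this way. These non-smooth bounds contain a term of order at least $\eta\sqrt t$, for step size $\eta$ and horizon $t$, so they need at least order $N^2$ iterations. The recent analysis of Wang et al. (2026), which also allows Markovian sampling, has the term $\eta\sqrt{t\tau}$ and uses $N^2\tau$ iterations.

On a single machine, Amir et al. (2022) showed that $N$ steps of full-batch gradient descent give the rate $\widetilde O(N^{-1/2})$ for linear predictors. For smooth objectives, the spectral gap is known to overstate the effect of the graph (Vogels et al., 2022; Takezawa et al., 2026). For non-smooth objectives, Neglia et al. (2020) used random partitioning of the data to reduce the coefficient of $\tau$, and Scaman et al. (2018) obtained a $\sqrt\tau$ dependence with a primal-dual method and accelerated gossip. We know of no earlier result that gives plain Distributed SGD the optimal rate for non-smooth losses in $o(N^2)$ iterations on a general network.

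### 1.1 Contributions

This paper improves the non-smooth Test Error theorem of Richards and Rebeschini, for the same algorithm and the same estimator.

The key step is a new bound on the disagreement between agents. We compare Distributed SGD with centralised subgradient descent on the pooled data. The centralised path depends on the samples, but not on which agent owns them. Along this path, the deviations of the local subgradients from their mean are therefore exchangeable, and their covariance can be computed exactly. Monotonicity of subgradients transfers this information to the distributed iterates, with no need for continuous gradients.

Our results are the following.

1. **Optimal statistical rate without smoothness.** Under the Rademacher assumption, the rate improves from $\widetilde O(N^{-1/3})$ to $O(N^{-1/2})$ at every node.

2. **Square-root dependence on the spectral gap.** For the network-averaged Test Error, $N\sqrt{\nu\tau}$ iterations suffice, where $\nu\le 1+\tau/m$ is an explicit spectral quantity. The step size does not depend on the graph once the horizon is fixed. For linear predictors, and for general Lipschitz losses, the graph enters the number of iterations only additively.

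3. **Matching lower bounds.** On tori with $\nu=O(1)$, we identify the best worst-case Test Error at every horizon beyond an initial period. In particular, the factor $\sqrt\tau$ is necessary under the Rademacher assumption, although linear predictors avoid it.

Sections 2 and 3 describe the setting and the algorithm. Section 4 states the results, Section 5 gives the bounds behind them, and Section 6 concludes. The proofs are in Appendices A, B and C.

## 2. Multi-Agent Learning

Let $V=[n]$ with $n\ge2$. Agent $v$ holds samples $Z_{v,1},\dots,Z_{v,m}$. All $N=nm$ samples are independent copies of a random variable $Z$ with values in $\mathcal Z$. Throughout, the loss $\ell(\cdot,z):\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm for each $z$, and $\mathbf E|\ell(0,Z)|<\infty$. The Test Risk and the local and global empirical risks are
$$
r(x)=\mathbf E\,\ell(x,Z),\qquad R_v(x)=\frac1m\sum_{i=1}^m\ell(x,Z_{v,i}),\qquad R(x)=\frac1n\sum_{v}R_v(x).
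$$

We assume that $r$ has a minimiser $x^\star$. We also assume that either $\|x^\star\|\le G$, or $R$ has a minimiser $X^\star$ with $\|X^\star\|\le G$ almost surely. The second option is the hypothesis of Richards and Rebeschini. We let $U$ denote one of these points that satisfies the bound.

Given models $X_v^1,\dots,X_v^t$, agent $v$ outputs $\widehat X_v=\frac1t\sum_{s=1}^tX_v^s$. Its Test Error and the network-averaged Test Error are
$$
\mathrm{Test}_v=\mathbf E\,r(\widehat X_v)-r(x^\star),\qquad \overline{\mathrm{Test}}=\frac1n\sum_v\mathrm{Test}_v .
$$
We use a local form of the error decomposition of Hardt et al. (2016), in which each model is evaluated on its owner's data.

**Proposition 1.** *For any $t\ge1$,*
$$
\overline{\mathrm{Test}}\le
\underbrace{\frac1{nt}\sum_{v}\sum_{s=1}^t\mathbf E[r(X^s_v)-R_v(X^s_v)]}_{\text{Local Generalisation Error, }\mathrm{Gen}}
+\underbrace{\frac1{nt}\sum_{v}\sum_{s=1}^t\mathbf E[R_v(X^s_v)-R_v(U)]}_{\text{Local Optimisation Error, }\mathrm{Opt}} .
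$$

*Proof.* See Appendix A.1.

## 3. Distributed Stochastic Subgradient Descent

Let $P$ be a doubly stochastic matrix supported on the communication graph. Let $\partial\ell(x,z)$ be a measurable choice of subgradient, the same for all agents. Distributed SGD starts from $X^1_v=0$ and iterates
$$
X_v^{s+1}=\sum_{w}P_{vw}(X_w^s-\eta g_w^s),\qquad g_w^s=\partial\ell(X_w^s,Z_{w,i_w^s}), \tag{1}
$$
where the indices $i_w^s$ are uniform on $[m]$, and independent of each other and of the data.

Let $1=\sigma_1\ge\sigma_2\ge\dots\ge\sigma_n$ be the singular values of $P$, and assume $\sigma_2<1$. Define
$$
\tau=\frac1{1-\sigma_2^2},\qquad K=\sum_{i=2}^n\frac1{1-\sigma_i^2},\qquad \nu=1+\frac K{N-1},\qquad \mathcal N_k=\sum_{i=1}^n\sigma_i^{4k},
$$
with $\mathcal N_\infty=1$. The quantity $\tau$ is within a factor two of $1/(1-\sigma_2)$, and $K$ is Kemeny's constant of $P^\top P$. Since $K\le(n-1)\tau$, we have $\nu\le1+\tau/m\le2\tau$.

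Let $A=I-P^\top P$, with pseudo-inverse $A^+$, so that $K=\operatorname{tr}A^+$. For guarantees at a given node we use
$$
\Theta_v=\min_{k\in\{0,1,2,\dots\}}\Big\{k+\sqrt{\nu H_v(k)}\Big\},\qquad H_v(k)=n\big(P^kA^+(P^k)^\top\big)_{vv}.
$$
We call $P$ *transitive* if any node can be mapped to any other by a permutation that preserves $P$. The usual matrices on cycles, tori and complete graphs are transitive.

## 4. Results

Section 4.1 treats the non-smooth setting of Richards and Rebeschini. Section 4.2 treats a smaller and a larger class of losses, and Section 4.3 gives lower bounds. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants but no logarithms. We write $\varepsilon_1,\varepsilon_2,\dots$ for independent uniform signs, and set
$$
\rho=G+\eta L\sqrt{\nu t}+\frac{\eta Lt}{\sqrt N}.
$$

### 4.1 Non-Smooth Losses of Bounded Rademacher Complexity

**Assumption A.** *There is a constant $D$ such that, for all $z_1,\dots,z_N\in\mathcal Z$ and $a>0$,*
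$$
\mathbf E\sup_{\|x\|\le a}\frac1N\sum_{j=1}^N\varepsilon_j\ell(x,z_j)\le\frac{Da}{\sqrt N}.
$$

This is part (b) of the non-smooth assumptions of Richards and Rebeschini. We do not need their part (a), which bounds the loss from below and at the origin.

**Theorem 2 (Test Error bound under Assumption A).** *Let Assumption A hold. For any $\eta>0$, $t\ge1$ and $k\in\{1,2,\dots\}\cup\{\infty\}$,*
$$
\overline{\mathrm{Test}}\le\frac{G^2}{2\eta t}+14\,\eta L^2\sqrt{\nu\min\{k,\tau\}}+192\,(D+L)\,\rho\sqrt{\frac{\mathcal N_k}{N}} .
$$
*Moreover, with or without Assumption A, every node satisfies*
$$
\mathrm{Test}_v\le\overline{\mathrm{Test}}+5\eta L^2\Theta_v,\qquad \Theta_v\le1+\tau\log n+\sqrt{\nu\tau}, \tag{2}
$$
*and $\mathrm{Test}_v=\overline{\mathrm{Test}}$ when $P$ is transitive.*

*Proof.* See Appendix A.4.

The parameter $k$ belongs to the analysis only. It is the scale at which agents are treated as pooling their data, and $N/\mathcal N_k$ is the sample size available at that scale. The choice $k=\infty$ gives the optimal rate.

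**Corollary 3 (Implicit regularisation at the optimal rate).** *Let Assumption A hold and take $\eta=G\sqrt N/(Lt)$. Then*
$$
\overline{\mathrm{Test}}\lesssim\frac{(D+L)G}{\sqrt N}\qquad\text{for all } t\ge N\sqrt{\nu\tau}.
$$
*The same bound holds at every node if $P$ is transitive. For arbitrary $P$, it holds at node $v$ for all $t\ge N(\sqrt{\nu\tau}+\Theta_v)$, a threshold that is always $O(N\tau\log n)$.*

*Proof.* See Appendix A.4.

**Remark 4.** On a non-transitive network, the term $\Theta_v$ can be removed by averaging the outputs for $j=\lceil2\tau\log n\rceil$ further rounds. Indeed $(P^j)_{vw}\le1/n+\sigma_2^j\le2/n$. As the excess risk is convex and non-negative, every agent then has Test Error at most $2\,\overline{\mathrm{Test}}$.

### 4.2 Linear Predictors and General Lipschitz Losses

We speak of *linear predictors* when $\ell(x,z)=\phi_z(\langle x,w_z\rangle)$, with $\phi_z$ convex and $1$-Lipschitz and $\|w_z\|\le L$. Examples are the hinge and absolute losses with bounded features. By the contraction lemma, such losses satisfy Assumption A with $D=L$.

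**Theorem 5 (Test Error bounds for two further classes).** *Let $\eta>0$ and $t\ge1$.*

*(a) For linear predictors,*
$$
\overline{\mathrm{Test}}\le\frac{G^2}{2\eta t}+\frac{\eta L^2}2+192\,L\rho\sqrt{\frac{1+K/t}{N}} .
$$

*(b) For any convex $L$-Lipschitz loss,*
$$
\overline{\mathrm{Test}}\le\frac{G^2}{2\eta t}+3\eta L^2\sqrt t+\frac{4\eta L^2(t+2K)}N .
$$

*With $\eta=G\sqrt N/(Lt)$, we obtain $\overline{\mathrm{Test}}\lesssim LG/\sqrt N$ for $t\ge N+K$ in case (a), and for $t\ge N^2+K$ in case (b).*

*Proof.* See Appendix A.4.

On the cycle, $\tau\asymp K\asymp n^2$. The hinge loss is thus learned at the optimal rate, at every node, in $O(nm+n^2)$ iterations. Part (b) needs neither smoothness nor Assumption A, and its horizon $N^2+K$ may be compared with the $N^2\tau$ mentioned in the introduction.

### 4.3 Lower Bounds

A *problem* consists of a dimension, a data distribution, a loss and a subgradient rule $\partial\ell$. We call it *admissible* if the loss is non-negative, convex and $L$-Lipschitz, $\ell(0,z)\le LG$, and both $r$ and $R$ have minimisers of norm at most $G$. An admissible problem satisfying Assumption A meets all the non-smooth hypotheses of Richards and Rebeschini.

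Write $P^j(v,B)=\sum_{w\in B}(P^j)_{vw}$. We say that $P$ is *$(b,k)$-confining* if $V$ has a partition into blocks of size at most $b$ such that at least half of the nodes satisfy
$$
P^j(v,B(v))\ge 9/10\qquad\text{for }1\le j\le k, \tag{3}
$$
where $B(v)$ is the block containing $v$. Let $t_1=\lceil m\log(4N)\rceil+\mathrm{diam}+1$, where $\mathrm{diam}$ is the diameter of the graph of positive entries of $P$.

**Theorem 6 (Test Error lower bound).** *Let $P$ be symmetric and $(b,k)$-confining, with $P_{vv}\ge2/3$ for all $v$. Let $D\in[L,\infty]$, $\eta>0$ and $t\ge4(t_1+k)$. There is an admissible problem, satisfying Assumption A with constant $D$, for which*
$$
\overline{\mathrm{Test}}\gtrsim\min\Big\{\eta L^2\sqrt k,\ \frac{DG}{\sqrt{mb}},\ LG\Big\}.
$$

*Proof.* See Appendices C.1 to C.3.

The problem depends on $\eta$, $t$ and the network, and its dimension is very large. Its subgradient rule is a fixed function of $(x,z)$, shared by all agents.

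Now consider the torus $\mathbb Z_q^p$, with $q\ge3$ and $n=q^p$. Give each node weight $2/3$ on itself and $1/(6p)$ on each neighbour. The case $p=1$ is the cycle. Here $\tau\asymp n^{2/p}$, with constants depending on $p$. For a class of admissible problems, let
$$
W(t)=\inf_{\eta>0}\ \sup_{\text{problems in the class}}\mathrm{Test}_v ,
$$
which does not depend on $v$.

**Corollary 7 (Exact rates on tori).** *Assume $m\ge n$ if $p=1$ and $m\ge\log n$ if $p=2$. If $p\ge3$, let $m$ be arbitrary. For all $t\ge16t_1$, the following holds up to constants depending only on $p$.*

| Class | $W(t)/(LG)$ | Horizon for the rate $N^{-1/2}$ |
|---|---|---|
| Linear predictors | $N^{-1/2}+t^{-1/2}$ | $N$ |
| Assumption A with $D=L$ | $N^{-1/2}+(m\,t^p)^{-1/(2p+2)}$ | $N\sqrt\tau$ |
| All admissible problems | $N^{-1/2}+t^{-1/4}$ | $N^2$ |

*In all three classes, $W(t)\gtrsim LG/\sqrt t$ for every $t\ge2$. Hence horizons below $16t_1$ cannot give the optimal rate when $t_1=o(N)$.*

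*Proof.* See Appendix C.4.

## 5. Generalisation and Optimisation Error Bounds

For collections $x=(x_v)_{v\in V}$ of vectors in $\mathbb R^d$, let $\langle x,y\rangle_V=\frac1n\sum_v\langle x_v,y_v\rangle$ and $\bar x=\frac1n\sum_vx_v$. Matrices act on the node index, and a single vector is identified with a constant collection. We measure disagreement by
$$
\mathcal E(x)=\langle x,Ax\rangle_V=\|x\|_V^2-\|Px\|_V^2 .
$$
This quadratic form is unchanged when a constant is added to $x$. It satisfies $\mathcal E(x)\le\|x\|_V^2$ and $\|x-\bar x\|_V^2\le\tau\mathcal E(x)$.

### 5.1 Network Term through Exchangeability

**Proposition 8 (Network term).** *For any convex $L$-Lipschitz loss, $\eta>0$, $t\ge1$ and $v\in V$,*
$$
\frac1t\sum_{s=1}^t\mathbf E\,\mathcal E(X^s)\le20\,\nu\eta^2L^2, \tag{4}
$$
$$
\max_{s\le t}\mathbf E\|X^s\|_V^2\le16\rho^2, \tag{5}
$$
$$
\frac1t\sum_{s=1}^t\mathbf E\|X_v^s-\bar X^s\|\le5\eta L\Theta_v . \tag{6}
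$$

*Proof.* See Appendix B.1.

By (4), a typical agent lies within $O(\eta L\sqrt{\nu\tau})$ of the network average. The classical estimate, which holds for arbitrary local objectives, is $\widetilde O(\eta L\tau)$.

Comparing two subgradient paths through monotonicity is the technique of Bassily et al. (2020). Amir et al. (2022) apply it with the population path as the reference. We use the pooled empirical path instead. The local deviations then sum to zero, so the consensus step can absorb them.

### 5.2 Generalisation Error Bounds

**Lemma 9 (Local Generalisation Error).** *Let $\eta>0$ and $t\ge1$.*

*(a) Under Assumption A, for any $k\in\{1,2,\dots\}\cup\{\infty\}$,*
$$
\mathrm{Gen}\le13\,\eta L^2\sqrt{\nu\min\{k,\tau\}}+192(D+L)\rho\sqrt{\mathcal N_k/N}.
$$

*(b) For linear predictors, $\mathrm{Gen}\le192L\rho\sqrt{(1+K/t)/N}$.*

*(c) In general, $\mathrm{Gen}\le2\eta L^2\sqrt t+4\eta L^2(t+2K)/N$.*

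*Proof.* See Appendix A.3.

Part (a) compares each agent with a neighbourhood average, an idea used for smooth optimisation by Vogels et al. (2022). Part (b) treats (4) as an implicit graph penalty, and uses the trace computation for graph-regularised multi-task learning of Maurer (2006). Part (c) combines the recursion of Bassily et al. with the spatial stability argument of Richards and Rebeschini.

### 5.3 Optimisation Error Bounds

**Lemma 10 (Optimisation Error).** *For any $\eta>0$ and $t\ge1$,*
$$
\mathrm{Opt}\le\frac{G^2}{2\eta t}+\frac{\eta L^2}2,\qquad
\mathbf E\Big[R\Big(\frac1n\sum_v\widehat X_v\Big)-R(U)\Big]\le\frac{G^2}{2\eta t}+5\eta L^2\sqrt{\nu\tau}.
$$

*Proof.* See Appendix B.2.

The first bound does not involve the graph. The second shows that the improved graph dependence also holds for the usual training error, without Assumption A.

## 6. Conclusion

Step size tuning and early stopping give Distributed SGD the optimal statistical rate without smoothness. When agents have enough data, the network multiplies the required number of iterations by the square root of the inverse spectral gap. On tori this factor cannot be improved under the Rademacher assumption, while for linear predictors it disappears.

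Our upper and lower bounds match on tori when $\nu=O(1)$. We have not determined whether the factor $\sqrt\nu$ is necessary, for instance on a cycle with $m\ll n$. The sharpness of $\Theta_v$ on irregular graphs, and the smallest dimension in which the lower bounds hold, also remain open.

## Appendix A. Proofs of Generalisation and Test Error Bounds

This appendix uses Proposition 8 and Lemma 10, which are proved independently in Appendix B.

### A.1 Proof of Proposition 1

Convexity gives $r(\widehat X_v)\le\frac1t\sum_sr(X_v^s)$. For either choice of $U$, we have $\mathbf ER(U)\le\mathbf ER(x^\star)=r(x^\star)$. Average over $v$, and add and subtract $R_v(X_v^s)$. ∎

### A.2 Two Lemmas on Rademacher Complexity

Besides symmetrisation, we use three standard facts (see Boucheron et al., 2013).

- *Bounded differences.* If changing the $j$-th of several independent variables changes $\Phi$ by at most $\delta_j$, then $\mathbf P(|\Phi-\mathbf E\Phi|>u)\le2e^{-2u^2/\|\delta\|^2}$. Integration gives $\mathbf E|\Phi-\mathbf E\Phi|^4\le\|\delta\|^4$.
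- *Contraction.* For $1$-Lipschitz functions $\phi_j$ and a bounded set $T$, we have $\mathbf E\sup_{y\in T}\sum_j\varepsilon_j\phi_j(y_j)\le\mathbf E\sup_{y\in T}\sum_j\varepsilon_jy_j$.
- *Khintchine's inequality.* We have $\mathbf E|\varepsilon_1+\dots+\varepsilon_l|\ge\sqrt{l/2}$.

The first lemma handles models whose norm is controlled only in mean square. Enumerate the data as $Z_1,\dots,Z_N$.

**Lemma 11.** *Let $\|\cdot\|_*$ be a norm on a finite-dimensional space. For $j\in[N]$, let $f_j(x,z)$ be continuous in $x$, with $|f_j(x,z)|\le c_j\|x\|_*$. Suppose that, for all $a>0$ and all $z_1,\dots,z_N$,*
$$
\mathbf E\sup_{\|x\|_*\le a}\sum_j\varepsilon_jf_j(x,z_j)\le Ba .
$$
*Let $F(x)=\sum_j(\mathbf Ef_j(x,Z)-f_j(x,Z_j))$. Then any square-integrable random point $X$, which may depend on the data, satisfies*
$$
\mathbf EF(X)\le16(B+\|c\|)(\mathbf E\|X\|_*^2)^{1/2}.
$$

*Proof.* Let $\Phi(a)=\sup_{\|x\|_*\le a}F(x)\ge0$. Symmetrisation gives $\mathbf E\Phi(a)\le2Ba$. Bounded differences with $\delta_j=2c_ja$ then give $\|\Phi(a)\|_{L^4}\le B'a$, where $B'=2(B+\|c\|)$.

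Take $a^2=\mathbf E\|X\|_*^2$, which we may assume positive. For $i\ge0$, the event $\{2^ia<\|X\|_*\le2^{i+1}a\}$ has probability at most $4^{-i}$, and on it $F(X)\le\Phi(2^{i+1}a)$. By Hölder's inequality,
$$
\mathbf EF(X)\le B'a+\sum_{i\ge0}B'2^{i+1}a\,4^{-3i/4}\le8B'a. \qquad ∎
$$

The second lemma extends Assumption A to weighted samples.

**Lemma 12.** *Under Assumption A, for all $\lambda\in[0,\infty)^N$, $a>0$ and $z_1,\dots,z_N$,*
$$
S(\lambda):=\mathbf E\sup_{\|x\|\le a}\sum_j\lambda_j\varepsilon_j\ell(x,z_j)\le2\sqrt2\,Da\|\lambda\| .
$$

*Proof.* As a function on $\mathbb R^N$, $S$ is convex and even in each coordinate. It is therefore non-decreasing in each $|\lambda_j|$. By homogeneity, assume $\|\lambda\|^2=N$.

Put $n_j=\lceil\lambda_j^2\rceil$, so that $\sum_jn_j\le2N$. Let the $T_j$ be independent, with $T_j$ a sum of $n_j$ independent signs. Khintchine's inequality gives $\lambda_j\le\sqrt2\,\mathbf E|T_j|$. By monotonicity, Jensen's inequality and the symmetry of $T_j$,
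$$
S(\lambda)\le\sqrt2\,\mathbf ES(|T_1|,\dots,|T_N|)=\sqrt2\,\mathbf E\sup_{\|x\|\le a}\sum_jT_j\ell(x,z_j).
$$
The last sum is an unweighted Rademacher sum over a list in which $z_j$ occurs $n_j$ times. Padding the list to length $2N$ cannot decrease the expectation, by the same monotonicity. Split it into two lists of length $N$ and apply Assumption A to each. This gives $S(\lambda)\le2\sqrt2Da\sqrt N$. ∎

### A.3 Proof of Lemma 9

**Part (a).** Let $Q=(P^\top P)^k$, or $Q=\frac1n\mathbf 1\mathbf 1^\top$ if $k=\infty$. This matrix is symmetric and doubly stochastic, with $\operatorname{tr}Q^2=\mathcal N_k$. Comparing eigenvalues gives $I-Q^2\preceq\min\{2k,\tau\}A$. Hence
$$
\frac1n\sum_{w,v}Q_{wv}\|x_v-(Qx)_w\|^2=\|x\|_V^2-\|Qx\|_V^2\le2\min\{k,\tau\}\,\mathcal E(x).
$$
For $y\in\mathbb R^d$, set $F_w(y)=\sum_vQ_{wv}[(r-R_v)(y)-(r-R_v)(0)]$. Each $r-R_v$ is $2L$-Lipschitz and has mean zero at the origin. By Cauchy–Schwarz,
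$$
\frac1n\sum_v\mathbf E(r-R_v)(X_v^s)\le\frac1n\sum_w\mathbf EF_w((QX^s)_w)+2L\sqrt{2\min\{k,\tau\}\,\mathbf E\,\mathcal E(X^s)} . \tag{7}
$$

Fix $w$ and let $q_w^2=\sum_vQ_{wv}^2/m$. Apply Lemma 11 to $f_{v,i}(y,z)=\frac{Q_{wv}}m(\ell(y,z)-\ell(0,z))$. Here $\|c\|=Lq_w$, and Lemma 12 allows $B=2\sqrt2Dq_w$. Thus
$$
\mathbf EF_w((QX^s)_w)\le48(D+L)\,q_w\,(\mathbf E\|(QX^s)_w\|^2)^{1/2}.
$$
We have $\frac1n\sum_wq_w^2=\mathcal N_k/N$ and $\|QX^s\|_V\le\|X^s\|_V$. By Cauchy–Schwarz and (5), the first term in (7) is at most $192(D+L)\rho\sqrt{\mathcal N_k/N}$. By Jensen's inequality and (4), the time average of the second is at most $2\sqrt{40}\,\eta L^2\sqrt{\nu\min\{k,\tau\}}$, and $2\sqrt{40}<13$.

**Part (b).** Let $M=A+I/t$ and $\|x\|_*^2=\langle x,Mx\rangle_V$. Then $\operatorname{tr}M^{-1}\le t+K$. By (4), (5) and $\nu\eta^2L^2\le\rho^2/t$,
$$
\frac1t\sum_{s=1}^t\mathbf E\|X^s\|_*^2\le36\rho^2/t .
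$$
We apply Lemma 11 on $(\mathbb R^d)^V$ to $f_{v,i}(x,z)=(\ell(x_v,z)-\ell(0,z))/N$. Cauchy–Schwarz gives $\|x_v\|^2\le n(M^{-1})_{vv}\|x\|_*^2$. We can therefore take $c_{v,i}=\frac LN\sqrt{n(M^{-1})_{vv}}$, for which $\|c\|^2=L^2\operatorname{tr}M^{-1}/N$.

Let $\chi_v=\frac1m\sum_i\varepsilon_{v,i}w_{z_{v,i}}$. These vectors are independent and centred, with $\mathbf E\|\chi_v\|^2\le L^2/m$. By contraction,
$$
\mathbf E\sup_{\|x\|_*\le a}\sum_{v,i}\varepsilon_{v,i}f_{v,i}(x,z_{v,i})
\le\mathbf E\sup_{\|x\|_*\le a}\langle x,\chi\rangle_V
\le a\sqrt{\mathbf E\langle\chi,M^{-1}\chi\rangle_V}\le aL\sqrt{\frac{\operatorname{tr}M^{-1}}N}.
$$
Lemma 11, averaged over $s$, gives $\mathrm{Gen}\le32L\sqrt{(t+K)/N}\cdot6\rho/\sqrt t$, as claimed.

**Part (c).** Fix $w$ and $i$. Let $\widetilde X^s$ be the run that uses the same sampling indices, but with $Z_{w,i}$ replaced by an independent copy. Put $d_v^s=\mathbf E\|X_v^s-\widetilde X_v^s\|^2$.

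When both runs use the same sample at a node, monotonicity of subgradients shows that the local step increases the squared distance by at most $4\eta^2L^2$. At node $w$, with probability $1/m$, there is a further increase of at most $4\eta L\|X_w^s-\widetilde X_w^s\|$. By convexity of the squared norm, coordinatewise,
$$
d^{s+1}\le P\Big(d^s+4\eta^2L^2\mathbf 1+\frac{4\eta L}m\sqrt{d_w^s}\,e_w\Big).
$$
Unrolling from $d^1=0$ shows that $a=\max_{s\le t}\sqrt{d_w^s}$ satisfies $a^2\le4\eta^2L^2t+\frac{4\eta L}ma\sum_{j=1}^t(P^j)_{ww}$. Therefore
$$
a\le2\eta L\sqrt t+\frac{4\eta L}m\sum_{j=1}^t(P^j)_{ww}.
$$
The point $\widetilde X_w^s$ has the law of $X_w^s$ and is independent of $Z_{w,i}$. Hence
$$
\mathbf E[r(X_w^s)-\ell(X_w^s,Z_{w,i})]=\mathbf E[\ell(\widetilde X_w^s,Z_{w,i})-\ell(X_w^s,Z_{w,i})]\le La .
$$
Average over $i$, $w$ and $s$. Finally, Hölder's inequality for Schatten norms gives $\operatorname{tr}P^j\le\sum_l\sigma_l^j$, so that $\sum_{j=1}^t\operatorname{tr}P^j\le t+2K$. ∎

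### A.4 Proofs of Theorems 2 and 5 and Corollary 3

The three bounds on $\overline{\mathrm{Test}}$ follow by inserting Lemmas 9 and 10 into Proposition 1.

By the Lipschitz property and convexity of $r$,
$$
r(\widehat X_v)\le\frac1n\sum_wr(\widehat X_w)+\frac Lt\sum_{s=1}^t\|X_v^s-\bar X^s\| .
$$
Together with (6), this proves the first inequality in (2). For the second, let $\Pi=\frac1n\mathbf 1\mathbf 1^\top$. Since $\Pi A^+=A^+\Pi=0$, $\|A^+\|=\tau$ and $\|P^k-\Pi\|\le\sigma_2^k$, we have $H_v(k)\le n\tau e^{-k/\tau}$. Now take $k=\lceil\tau\log n\rceil$. If $P$ is transitive, relabelling the data and the sampling indices shows that all $\widehat X_v$ have the same law.

For $\eta=G\sqrt N/(Lt)$, we have
$$
\frac{G^2}{\eta t}=\frac{LG}{\sqrt N},\qquad \eta L^2=\frac{LG}{\sqrt N}\cdot\frac Nt,\qquad\rho=G\Big(2+\sqrt{\nu N/t}\Big).
$$
If $t\ge N\sqrt{\nu\tau}$, then $\nu N/t\le\sqrt{\nu/\tau}\le\sqrt2$. If $t\ge N+K$, then $\nu N\le N+2K\le2t$. In both cases $\rho\le4G$. Substitution, with $k=\infty$ in Theorem 2, gives Corollary 3 and the final claim of Theorem 5. ∎

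## Appendix B. Proofs of Network and Optimisation Error Bounds

Let $\mathcal F_s$ be generated by the data and the indices drawn before step $s$. Then $X^s$ and $U$ are $\mathcal F_s$-measurable, and $\mathbf E[g_v^s\mid\mathcal F_s]$ is a subgradient of $R_v$ at $X_v^s$.

### B.1 Proof of Proposition 8

**The reference path.** Let $y^1=0$ and
$$
y^{s+1}=y^s-\eta\bar h^s,\qquad h_v^s=\frac1m\sum_{i=1}^m\partial\ell(y^s,Z_{v,i}),\qquad\zeta_v^s=h_v^s-\bar h^s .
$$
By induction, $y^s$ is a symmetric function of the $N$ samples. The $N$ vectors $\partial\ell(y^s,Z_{v,i})-\bar h^s$ are thus exchangeable, and they sum to zero. Their common mean squared norm $\kappa_s^2$ is at most $L^2$.

Expanding the square of their sum shows that two distinct vectors have expected inner product $-\kappa_s^2/(N-1)$. Averaging within agents gives
$$
\mathbf E\langle\zeta_v^s,\zeta_w^s\rangle=\frac{\kappa_s^2}{N-1}\big(n\mathbf 1_{\{v=w\}}-1\big).
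$$
Since $A^+\mathbf 1=0$, it follows that
$$
\mathbf E\langle\zeta^s,A^+\zeta^s\rangle_V=\frac{\kappa_s^2K}{N-1}\le L^2(\nu-1). \tag{8}
$$

**Proof of (4).** Let $\Delta^s=X^s-y^s$. Then $\Delta^{s+1}=P(\Delta^s-\eta(g^s-\bar h^s))$, so
$$
\|\Delta^{s+1}\|_V^2=\|\Delta^s-\eta(g^s-\bar h^s)\|_V^2-\mathcal E(X^s-\eta g^s).
$$
We have $\|g^s-\bar h^s\|_V\le2L$ and $\mathcal E(X^s-\eta g^s)\ge\frac12\mathcal E(X^s)-\eta^2L^2$. Therefore
$$
\|\Delta^{s+1}\|_V^2\le\|\Delta^s\|_V^2-2\eta\langle\Delta^s,g^s-h^s\rangle_V-2\eta\langle\Delta^s,\zeta^s\rangle_V-\tfrac12\mathcal E(X^s)+5\eta^2L^2 .
$$
The vector $h_v^s$ is a subgradient of $R_v$ at $y^s$, and both are $\mathcal F_s$-measurable. Monotonicity gives $\mathbf E[\langle\Delta^s,g^s-h^s\rangle_V\mid\mathcal F_s]\ge0$.

The collection $\zeta^s$ is orthogonal to the constants, which form the kernel of $A$. As $\mathcal E(\Delta^s)=\mathcal E(X^s)$,
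$$
2\eta|\langle\Delta^s,\zeta^s\rangle_V|\le2\eta\sqrt{\mathcal E(X^s)\langle\zeta^s,A^+\zeta^s\rangle_V}\le\tfrac14\mathcal E(X^s)+4\eta^2\langle\zeta^s,A^+\zeta^s\rangle_V .
$$
Taking expectations and using (8), we obtain
$$
\mathbf E\|\Delta^{s+1}\|_V^2+\tfrac14\mathbf E\,\mathcal E(X^s)\le\mathbf E\|\Delta^s\|_V^2+5\nu\eta^2L^2 .
$$
Summing from $\Delta^1=0$ proves (4). It also gives
$$
\max_{s\le t}\mathbf E\|\Delta^s\|_V^2\le5\nu\eta^2L^2t. \tag{9}
$$

**Proof of (5).** There is a subgradient $\xi$ of $R$ at $U$ with $\mathbf E\|\xi\|^2\le L^2/N$. If $U=X^\star$, take $\xi=0$. If $U=x^\star$, we use that every subgradient of $r$ is the expectation of a measurable selection of subgradients of $\ell(\cdot,Z)$ (Bertsekas, 1973). Choose a selection at $x^\star$ with mean zero, and let $\xi$ be its empirical average.

Monotonicity gives $\langle y^s-U,\bar h^s-\xi\rangle\ge0$, and hence
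$$
\|y^{s+1}-U\|^2\le\|y^s-U\|^2+2\eta\|\xi\|\,\|y^s-U\|+\eta^2L^2 .
$$
Thus $a=\max_{s\le t}\|y^s-U\|$ satisfies $a^2\le G^2+\eta^2L^2t+2\eta t\|\xi\|a$, which implies $a\le G+\eta L\sqrt t+2\eta t\|\xi\|$. By (9) and Minkowski's inequality, for $s\le t$,
$$
(\mathbf E\|X^s\|_V^2)^{1/2}\le2G+(1+\sqrt5)\,\eta L\sqrt{\nu t}+\frac{2\eta Lt}{\sqrt N}\le4\rho .
$$

**Proof of (6).** Set $X^s=g^s=0$ for $s\le0$, and recall that $\Pi=\frac1n\mathbf 1\mathbf 1^\top$. For any $k\ge0$, unrolling (1) gives
$$
X^s-\bar X^s=(P^k-\Pi)X^{s-k}-\eta\sum_{j=1}^k(P^j-\Pi)g^{s-j}.
$$
At node $v$, the second term has norm at most $2k\eta L$. Each row of $P^k-\Pi$ is orthogonal to $\mathbf 1$, so Cauchy–Schwarz gives $\|((P^k-\Pi)x)_v\|^2\le H_v(k)\mathcal E(x)$. By (4), the left side of (6) is at most $\eta L(2k+\sqrt{20\nu H_v(k)})$. Minimising over $k$ completes the proof. ∎

### B.2 Proof of Lemma 10

The matrix $P$ fixes constants and has operator norm one. By convexity of each $R_v$,
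$$
\mathbf E\|X^{s+1}-U\|_V^2\le\mathbf E\|X^s-U\|_V^2-\frac{2\eta}n\sum_v\mathbf E[R_v(X_v^s)-R_v(U)]+\eta^2L^2 .
$$
Summing over $s$ gives the first bound. For the second, we have
$$
R(\bar X^s)\le\frac1n\sum_vR_v(X_v^s)+L\sqrt{\tau\mathcal E(X^s)}.
$$
Average over $s$, and use convexity of $R$, the bound (4), and $\frac12+\sqrt{20}<5$. ∎

## Appendix C. Proofs of Lower Bounds

The construction uses losses that vanish on a given set of samples but not on fresh ones, as in Shalev-Shwartz et al. (2009) and Feldman (2016). Amir et al. (2021) used non-smooth steps to steer gradient descent towards such points. Storing samples in the iterate, so that later subgradients can depend on them, appears in Livni (2024) and Vansover-Hager et al. (2025). Here we must also preserve Assumption A, and the overfitting must survive averaging over neighbours and over time. We arrange this by making each block of agents overfit its own data.

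The map $\ell\mapsto\frac{LG}{14}\ell(\cdot/G,\cdot)$ takes a problem with constants $(14,1)$ to one with constants $(L,G)$. Step size $\eta$ in the new problem corresponds to $\eta L/(14G)$ in the old one, and the constant in Assumption A is multiplied by $L/14$. So in Sections C.1 to C.3 we take $G=1$, $L=14$ and $D\ge14$. Set
$$
\gamma=\min\{1,4/k\},\qquad\theta=\tfrac14\min\big\{\eta\sqrt k,\ D/\sqrt{mb},\ 1\big\},\qquad J=4mb .
$$
These choices give
$$
\gamma\theta^2/\eta\le\eta/4,\qquad\gamma\theta/\eta\le1/2,\qquad(1-\gamma)^k\le e^{-4}. \tag{10}
$$
A sample is a uniform pair $z=(z',z'')\in[2n^2]\times[J]$. Let $\mathcal A=\{(j,S):j\in[n],\ S\subseteq[J]\}$, and let $(e_\alpha)_{\alpha\in\mathcal A}$ be the standard basis of $\mathbb R^{\mathcal A}$.

### C.1 A Finite-State Protocol

A *protocol* has a finite state set $\Omega$, a common initial state $\omega^1$, a transition map $T$, and outputs $o(\omega)\in\{0\}\cup\{e_\alpha:\alpha\in\mathcal A\}$. It evolves by
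$$
\mu_v^s=\sum_wP_{vw}e_{\omega_w^s}\in\mathbb R^\Omega,\qquad\omega_v^{s+1}=T(\mu_v^s,Z_{v,i_v^s}).
$$
Since $P_{vv}\ge2/3$, an agent's own state is the unique state of mass at least $2/3$ under $\mu_v^s$. Define the doubly stochastic matrix $\Gamma=\sum_{l\ge1}\gamma(1-\gamma)^{l-1}P^l$.

**Lemma 13.** *There are a protocol and an event $\mathcal G$ of probability at least $1/2$ with the following property. On $\mathcal G$, there are a partition $(B_j)$ witnessing $(b,k)$-confinement and sets $S_j\subseteq[J]$ such that:*

1. *$|S_j|\le J/2$, and $S_j$ contains $Z''_{v,1},\dots,Z''_{v,m}$ whenever $\Gamma(v,B_j)>1/2$;*
2. *for $v\in B_j$, the output $o(\omega_v^s)$ is $0$ if $s<t_1$ and $e_{(j,S_j)}$ if $t_1\le s\le t$.*

*Proof.* An agent's *name* is the entry $z'$ of its first draw. Let $\mathcal G$ be the event that the names are distinct and that every sample is drawn within $t_0=\lceil m\log(4N)\rceil$ steps. The two failure probabilities are at most $\binom n2/(2n^2)\le1/4$ and $Ne^{-t_0/m}\le1/4$.

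A state stores the time (up to $t+1$), the agent's name, and a set of records. A record is either a pair (name, value of $z''$) or a triple (name, name, entry of $P$). There are finitely many states.

At each step, an agent identifies its own state from $\mu_v^s$ and advances the time. It merges the records of all states in the support of $\mu_v^s$, and adds the pair describing its current draw. At step 2, distinct names allow it to read its row of $P$ from $\mu_v^2$, and it records the positive entries of this row. On inputs that cannot arise on $\mathcal G$, let $T$ return $\omega^1$.

On $\mathcal G$, no new record is created after step $t_0\ge2$, and records travel one edge per step. From time $t_1$ onwards, all agents therefore hold the same records. These list $P$, indexed by names, and the values of $z''$ owned by each agent.

Fix a rule that assigns to any such named copy of $P$ a numbered partition witnessing confinement. Each agent applies this rule, and takes $S_j$ to be the set of values of $z''$ owned by the agents $v$ with $\Gamma(v,B_j)>1/2$. This makes the required output a function of the state. Finally, $\sum_v\Gamma(v,B_j)=|B_j|\le b$, so at most $2b$ agents contribute to $S_j$. Hence $|S_j|\le2mb=J/2$. ∎

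### C.2 The Loss

Write $x=(x_0,\mathsf c,\mathsf m,\mathsf u)$, with $x_0\in\mathbb R$ and $\mathsf u\in\mathbb R^{\mathcal A}$. The *clock* $\mathsf c$ has coordinates $\mathsf c_s$, and the *messages* $\mathsf m$ have coordinates $\mathsf m_{s,\omega}$, for $2\le s\le t+1$ and $\omega\in\Omega$. We read $\mathsf c_1$ and $\mathsf m_{1,\omega}$ as the constant zero. For $s\in[t]$ and $\omega,\omega'\in\Omega$, define the linear functions
$$
\Lambda_{s,\omega,\omega'}(x)=2(\mathsf c_s-\mathsf c_{s+1})+\mathsf m_{s,\omega}-\mathsf m_{s+1,\omega'}-\frac{\gamma\theta}\eta\langle o(\omega),\mathsf u\rangle .
$$
The loss is $\ell(x,z)=\psi(x)+\mathrm{Hub}(\mathsf u)+\varphi(x,z)$, where
$$
\begin{aligned}
\psi(x)&=\max\Big\{0,\ \max_{s,\omega,\omega'}\Lambda_{s,\omega,\omega'}(x)\Big\},\\
\mathrm{Hub}(\mathsf u)&=\frac\gamma\eta\max_{\|y\|\le\theta}\Big(\langle y,\mathsf u\rangle-\tfrac12\|y\|^2\Big),\\
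\varphi_0(x)&=\max\Big\{0,\ 1-x_0,\ 2\max_{\alpha\ne\alpha'}\big((\mathsf u_\alpha)_++(\mathsf u_{\alpha'})_+-\theta\big)\Big\},\\
\varphi(x,z)&=\max\Big\{\varphi_0(x),\ \max_{(j,S):\,z''\notin S}\big(\mathsf u_{(j,S)}-\theta/2\big)\Big\}.
\end{aligned}
$$

**Admissibility.** The three summands are convex and non-negative. By (10), their Lipschitz constants are at most $\sqrt{10.25}$, $1/2$ and $2\sqrt2$, whose sum is less than $7$. We have $\ell(0,z)=1$. The loss vanishes for every $z$ at the unit vector $(1,0,0,0)$, which therefore minimises both $r$ and $R$.

**Assumption A.** We claim that
$$
\varphi(x,z)=\varphi_0(x)+\beta(x)\mathbf 1_{\{z''\notin S(x)\}} \tag{11}
$$
for some set $S(x)\subseteq[J]$ and some $\beta(x)\in[0,\theta]$, with $\beta(x)=0$ if $\|x\|\le1/2$.

Let $\mathsf u_\alpha\ge\mathsf u_{\alpha'}$ be the two largest coordinates of $\mathsf u$. If $\mathsf u_{\alpha'}\ge\theta/2$ or $\mathsf u_\alpha\ge3\theta/2$, the last entry of $\varphi_0$ is at least $\mathsf u_\alpha-\theta/2$, so $\varphi=\varphi_0$. Otherwise only $\alpha$ can contribute. Then (11) holds with $S(x)$ the second component of $\alpha$ and $\beta(x)=(\mathsf u_\alpha-\theta/2-\varphi_0(x))_+\le\theta$. This vanishes when $\|x\|\le1/2$, because then $\varphi_0(x)\ge1/2\ge\theta$.

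The function $\psi+\mathrm{Hub}+\varphi_0$ is $7$-Lipschitz and does not depend on $z$. Its contribution to $\mathbf E\sup_{\|x\|\le a}\sum_i\varepsilon_i\ell(x,z_i)$ is at most $7a\sqrt N\le Da\sqrt N/2$. The remaining term in (11) contributes nothing if $a\le1/2$. If $a>1/2$, Cauchy–Schwarz bounds its contribution by
$$
\theta\sum_{l=1}^J\mathbf E\Big(\sum_{i:\,z_i''=l}\varepsilon_i\Big)_+\le\frac\theta2\sqrt{JN}\le\frac{D\sqrt N}4\le\frac{Da\sqrt N}2 .
$$
Hence Assumption A holds.

**The subgradient rule.** For $2\le s\le t$, call $x$ *regular at time $s$* if all of the following hold:

- $\mathsf c=2\eta e_s$;
- $\mathsf m_{s,\cdot}=\eta\mu$ for a probability vector $\mu$ with an entry $\mu_\omega\ge2/3$;
- $\mathsf m_{s',\cdot}=0$ for $s'>s$, and $\|\mathsf m\|_\infty\le\eta$;
- $\mathsf u\ge0$ and $\|\mathsf u\|_1\le\theta$.

At such a point, the functions $\Lambda_{s,\omega,\omega'}$ have the same value for all $\omega'$. By (10), this value is at least $4\eta+\frac23\eta-\frac14\eta$. A function with the same time index and a different first state has value at most $4\eta+\frac13\eta$, which is smaller. A function with another time index has value at most $2\eta$. So every $\Lambda_{s,\omega,\omega'}$ attains the maximum in $\psi$, and we select the subgradient $\nabla\Lambda_{s,\omega,T(\mu,z)}$. At $x=0$ all the functions vanish, and we select $\nabla\Lambda_{1,\omega^1,T(e_{\omega^1},z)}$.

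The function $\mathrm{Hub}$ is differentiable, with gradient $\gamma\mathsf u/\eta$ when $\|\mathsf u\|\le\theta$. Whenever $\varphi(x,z)=(1-x_0)_+$, we select for $\varphi$ the subgradient $-\mathbf 1_{\{x_0<1\}}e_0$, where $e_0$ is the direction of $x_0$. This is valid because $\varphi\ge(1-x_0)_+$ everywhere. In all other cases we select the subgradient of least norm. The sum of the three selections defines $\partial\ell(x,z)$.

### C.3 Proof of Theorem 6

Work on $\mathcal G$. We show by induction that, for $2\le s\le t$, each $X_v^s$ is regular at time $s$ with $\mu=\mu_v^s$, and that the $\mathsf u$-components follow
$$
\mathsf u_v^1=0,\qquad\mathsf u_v^{s+1}=\sum_wP_{vw}\big((1-\gamma)\mathsf u_w^s+\gamma\theta\,o(\omega_w^s)\big). \tag{12}
$$

Suppose this holds up to time $s$, where $s=1$ is the base case $X^1=0$. By Lemma 13 and (12), the only coordinates of $\mathsf u_v^s$ that can be non-zero are
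$$
\mathsf u^s_{v,(j,S_j)}=\theta\sum_{l=1}^{s-t_1}\gamma(1-\gamma)^{l-1}P^l(v,B_j)\le\theta\,\Gamma(v,B_j), \tag{13}
$$
with empty sums equal to zero. If such a coordinate exceeds $\theta/2$, then $S_j$ contains the second entries of all samples of agent $v$. Also $\|\mathsf u_v^s\|_1\le\theta$, so the last entry of $\varphi_0$ is non-positive. Thus $\varphi=(1-x_0)_+$ on the sample drawn by $v$, and $\varphi$ moves only $x_0$.

The local step of agent $v$ therefore changes the clock to $2\eta e_{s+1}$. It subtracts $\eta$ from $\mathsf m_{s,\omega_v^s}$, which stays in $[-\eta,\eta]$, and sets $\mathsf m_{s+1,\cdot}=\eta e_{\omega_v^{s+1}}$. It replaces $\mathsf u$ by $(1-\gamma)\mathsf u+\gamma\theta\,o(\omega_v^s)$. Averaging with $P$ gives regularity at time $s+1$ and (12), which completes the induction.

Now let $v\in B_j$ satisfy (3). For $s\ge t_1+k$, (10) and (13) give
$$
\mathsf u^s_{v,(j,S_j)}\ge0.9(1-e^{-4})\theta\ge0.88\,\theta .
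$$
At least three quarters of the times $s\in[t]$ are of this kind. The same coordinate of $\widehat X_v$ is therefore at least $0.66\,\theta$. A fresh sample has $Z''\notin S_j$ with probability at least $1/2$, so
$$
r(\widehat X_v)\ge\tfrac12(0.66-0.5)\,\theta=0.08\,\theta .
$$
This holds for at least half of the nodes, on an event of probability at least $1/2$. Since $r\ge r(x^\star)=0$, we conclude that $\overline{\mathrm{Test}}\ge\theta/50$. Rescaling proves the theorem. ∎

### C.4 Calculations for Corollary 7

Normalise $L=G=1$. Constants may depend on $p$.

**Spectrum.** The eigenvalues of $P$ are
$$
\lambda_j=\frac23+\frac1{3p}\sum_{l=1}^p\cos\frac{2\pi j_l}q\in\Big[\frac13,1\Big],\qquad j\in\mathbb Z^p\cap(-q/2,q/2]^p,
$$
and $1-\lambda_j\asymp\|j\|^2/q^2$. Hence $\tau\asymp q^2$ and $K\asymp q^2\sum_{j\ne0}\|j\|^{-2}$. The latter is of order $n^2$ for $p=1$, $n\log n$ for $p=2$, and $n$ for $p\ge3$. The condition on $m$ thus gives $K\lesssim N$ and $\nu\lesssim1$. Also, for a constant $c>0$,
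$$
\mathcal N_k\le\Big(\sum_{j\in\mathbb Z}e^{-ckj^2/q^2}\Big)^p\lesssim1+\frac n{k^{p/2}} . \tag{14}
$$

**Confinement.** For each $k\ge1$, the torus is $(b,k)$-confining with $b\lesssim k^{p/2}$. To see this, let $a=\lceil2\sqrt k\rceil$. If $q<4pa$, use the single block $V$.

Otherwise, cut each coordinate circle into arcs of lengths between $4pa$ and $8pa$, and use the resulting boxes. At least half of the nodes have their entire $\ell_\infty$-ball of radius $a$ inside their box. After $j\le k$ steps, the walk has mean squared displacement at most $k/3$. By Markov's inequality, it lies outside this ball with probability at most $1/12$. This proves (3).

**Three elementary lower bounds.** The following standard one-dimensional problems are admissible linear predictors, so they belong to all three classes.

First, take $\ell(x,z)=\lambda(1-x)_+$ with $\lambda=\min\{1,1/(2\eta t)\}$. Every iterate is at most $1/2$, so the Test Error is at least $\lambda/2$.

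Second, take $\ell(x,z)=|x|$ with subgradient $1$ at zero. The iterates alternate between $0$ and $-\eta$, so the Test Error is at least $\eta/3$ for $t\ge2$.

Third, take $\ell(x,z)=|x-z|$, with $z\in\{-1,1\}$ of mean $\pm\delta$ and $\delta=1/(4\sqrt N)$. At any $x$, the two excess risks sum to at least $2\delta$. The two laws of the data have relative entropy at most $1/6$, and hence total variation distance at most $1/2$ by Pinsker's inequality. One of the two Test Errors is therefore at least $\delta/2$.

For each $\eta$ and $t\ge2$, the worst-case Test Error is thus at least a constant times
$$
\min\{1,1/(\eta t)\}+\eta+N^{-1/2}. \tag{15}
$$
In particular, $W(t)\gtrsim t^{-1/2}+N^{-1/2}$ in all three classes.

**Linear predictors.** Let $\epsilon=\max\{N^{-1/2},t^{-1/2}\}$ and $\eta=1/(\epsilon t)$. Then $\rho\lesssim1$, and Theorem 5(a) with $K\lesssim N$ gives $W(t)\lesssim\epsilon$. This matches (15).

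**Assumption A.** Put $\epsilon_1=(mt^p)^{-1/(2p+2)}$ and $k=\lceil(t/m)^{2/(p+1)}/16\rceil$. As $t\ge16t_1\ge m$, we have $t\ge4(t_1+k)$ and
$$
\frac{\sqrt k}t\asymp\frac1{mk^{p/2}}\asymp\epsilon_1^2\ge\frac1t .
$$
For the upper bound, let $\epsilon=\max\{N^{-1/2},\epsilon_1\}$ and $\eta=1/(\epsilon t)$. Then $\rho\lesssim1$, and Theorem 2 with (14) gives $W(t)\lesssim\epsilon$.

For the lower bound, if $\eta\le1/(\epsilon_1t)$, the first term in (15) is at least $\epsilon_1$. Otherwise $\eta\sqrt k\gtrsim\epsilon_1$, and Theorem 6 with $b\lesssim k^{p/2}$ gives a Test Error $\gtrsim\epsilon_1$. The term $N^{-1/2}$ comes from (15). Finally, $\epsilon_1=N^{-1/2}$ exactly when $t=Nn^{1/p}\asymp N\sqrt\tau$.

**All admissible problems.** Let $\epsilon=\max\{N^{-1/2},t^{-1/4}\}$. Theorem 5(b) with $\eta=1/(\epsilon t)$ gives $W(t)\lesssim\epsilon$. For the lower bound, use (15) if $\eta\le t^{-3/4}$. Otherwise apply Theorem 6 with $D=\infty$, the single block $V$, and $k=\lceil t/16\rceil$. In both cases the worst-case Test Error is $\gtrsim t^{-1/4}$, and (15) supplies the term $N^{-1/2}$. ∎

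## References

- I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.
- I. Amir, R. Livni and N. Srebro. Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. *NeurIPS*, 2022.
- R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.
- D. P. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. *Journal of Optimization Theory and Applications*, 12, 1973.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- J. Duchi, A. Agarwal and M. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 57, 2012.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
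- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- B. Le Bars, A. Bellet, M. Tommasi, K. Scaman and G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. *ICML*, 2024.
- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.
- A. Maurer. The Rademacher complexity of linear transformation classes. *COLT*, 2006.
- A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54, 2009.
- G. Neglia, C. Xu, D. Towsley and G. Calbi. Decentralized gradient methods: does topology matter? *AISTATS*, 2020.
- D. Richards and P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. *Journal of Machine Learning Research*, 21, 2020. arXiv:1809.06958.
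- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- T. Sun, D. Li and B. Wang. Stability and generalization of decentralized stochastic gradient descent. *AAAI*, 2021.
- Y. Takezawa, A. Koloskova and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.
- S. Vansover-Hager, T. Koren and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
- T. Vogels, H. Hendrikx and M. Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. *NeurIPS*, 2022.
- J. Wang, Z. Wen, P. Luo, D. Li and T. Sun. Stability and generalization for decentralized Markov SGD. arXiv:2605.01701, 2026.
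- S. Zeng and Y. Lei. Stability and generalization analysis of decentralized SGD: sharper bounds beyond Lipschitzness and smoothness. *ICML*, 2025.
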